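# A COMPENSATED RESOLVENT FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES: THEOREMS OF MINTY AND MIGNOT TYPE AND A PARALLEL SPLITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We associate a single-valued, everywhere defined resolvent with every pseudomonotone mapping on a nonempty closed convex subset of a Hilbert space, without assuming continuity. Its parameter is a squared radius, and it is nonexpansive when this parameter is corrected by an explicit rule. As a first consequence, a parallel splitting algorithm converges linearly for a penalized bilevel system with free multipliers and a strongly monotone Lipschitz upper level, even if the lower level problems have no common solution. As a second consequence, in $\mathbb R^d$ the direction of any pseudomonotone mapping $A$ is differentiable along the hyperplane $A(x)^\perp$ at almost every point $x$ where $A(x)\ne0$. Ordinary differentiability can fail everywhere.

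*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J20, 49J52, 65K15.

*Key words and phrases.* Pseudomonotone mappings, resolvent, bilevel system of variational inequalities, parallel splitting, almost everywhere differentiability.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathbb H$, and let $I=\{1,\dots,N\}$. For $A:C\to\mathbb H$, write $\mathrm{VIP}(A,C)$ for the set of $x\in C$ such that $\langle A(x),w-x\rangle\ge0$ for all $w\in C$. Dinh, Suleiman and Ali [9] introduced the *bilevel system*

$$\text{find } x^*\in\mathrm{VIP}(B,\Omega),\qquad \Omega=\bigcap_{i\in I}\mathrm{VIP}(A_i,C),\tag{1.1}$$

where $B$ is strongly monotone and the $A_i$ are pseudomonotone. Their parallel extragradient method assumes Lipschitz continuity and a weak continuity condition, and its analysis compares the iterates with a point of $\Omega$. They leave a splitting algorithm as future work.

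Splitting methods for monotone operators rest on the subproblem

$$\text{find } x\in C \text{ such that } \langle\lambda A(x)+x-y,\,w-x\rangle\ge0,\quad\forall w\in C.\tag{1.2}$$

If $A$ is monotone and hemicontinuous, Minty's theorem [17] (see also [2]) shows that (1.2) has one solution for each $\lambda\geq0$, and that this solution is a firmly nonexpansive function of $y$. Together with Rademacher's theorem, Minty's theorem also gives Mignot's theorem [16]: monotone mappings in $\mathbb R^d$ are differentiable almost everywhere.

Both statements fail for pseudomonotone mappings, since every positive function on $\mathbb R$ is pseudomonotone. Tam, Yao and Yen [18] discuss the resulting difficulties for regularization methods. Bauschke, Moursi and Wang [3] extended the theory of resolvents to comonotone operators, a class which does not contain the pseudomonotone ones. Recently Brito, Lara and Yuan [5] proved surjectivity of $\mathrm{Id}+\lambda A$ for pseudomonotone operators with a zero, under additional hypotheses. They note that in their setting the resolvent may be set-valued and need not be Lipschitz. As to regularity, Aussel and Eberhard [1] studied when a quasimonotone operator has a single direction at a point. The first order criteria of [8, 15] assume differentiability or local Lipschitz continuity from the outset.

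We show that both classical theorems have pseudomonotone counterparts. As $\lambda$ varies, distinct solutions of (1.2) turn out to lie at distinct distances from $y$. They can therefore be labelled $J(y,s)$, where $s$ is the squared distance. We define $J$ on all of $\mathbb H\times\mathbb R$, for every pseudomonotone $A$, and prove that

$$\|J(y',s')-J(y,s)\|\le\|y'-y\|+\big|s'-s-2\langle y-J(y,s),\,y'-y\rangle\big|^{1/2}.\tag{1.3}$$

Thus $J$ is nonexpansive as soon as a move from $y$ to $y'$ is *compensated* by the change of $s$ that annihilates the last term. No solution of the variational inequality enters (1.3).

This inequality has two consequences. The first is a parallel splitting algorithm for a penalized form of (1.1). For strongly monotone Lipschitz $B$ it converges linearly in norm, whether or not $\Omega$ is empty. Its steps are implicit, and the multipliers $\lambda$ are outputs rather than data.

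The second concerns $\mathbb H=\mathbb R^d$ and the direction $\nu=A/\|A\|$ of an arbitrary pseudomonotone mapping. At almost every $x$ with $A(x)\neq0$,

$$\nu(x+h)=\nu(x)+Mh+o\big(\|h\|+|\langle\nu(x),h\rangle|^{1/2}\big)\quad\text{as }h\to0,\tag{1.4}$$

where $M=M(x)$ is a monotone matrix. The exponent $1/2$ cannot be increased in (1.3) or in (1.4).

Several ideas come from earlier work. Subproblems on balls are used for minimization in [7, 11]. The cone $\mathcal N$ below is related to the extensions of pseudomonotone operators in [6, 12]. The correction of $s$ is modelled on Slutsky compensation in demand theory [14]. The proof of (1.4) follows Mignot's plan, with Rademacher's theorem replaced by a theorem of Vittone [19] on Heisenberg groups. Inequality (1.3) supplies exactly the hypothesis of that theorem.

Section 2 collects the known results that we use. Section 3 constructs the resolvent and proves (1.3) and its consequences. Section 4 contains a numerical example and a sharpness example.

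## 2. PRELIMINARIES

For a nonempty closed convex set $K$, we denote the metric projection by $P_K$ and the normal cone by $N_K$. Thus $x=P_K(y)$ if and only if $x\in K$ and $y-x\in N_K(x)$. The distance from $y$ to $K$ is $d(y,K)$, and $d(y,\emptyset)=\infty$.

**Definition 2.1.** A mapping $A:C\to\mathbb H$ is called

- (a) *$\beta$-strongly monotone*, where $\beta>0$, if $\langle A(x)-A(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y\in C$;
- (b) *pseudomonotone* if $\langle A(x),y-x\rangle\ge0$ implies $\langle A(y),y-x\rangle\ge0$ for all $x,y\in C$;
- (c) *quasimonotone* if $\langle A(x),y-x\rangle>0$ implies $\langle A(y),y-x\rangle\ge0$ for all $x,y\in C$;
- (d) *hemicontinuous* if its restriction to each segment is weakly continuous.

Taking the contrapositive of (b) and exchanging the points gives

$$\langle A(x),y-x\rangle>0\ \Longrightarrow\ \langle A(y),y-x\rangle>0.\tag{2.1}$$

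**Lemma 2.2** (see [10, 13]). *Let $A$ be pseudomonotone on a nonempty closed convex set $K$, and put*
$$S_K=\{x\in K:\langle A(w),w-x\rangle\ge0,\ \forall w\in K\}.$$
*Then $S_K$ is closed and convex and contains $\mathrm{VIP}(A,K)$. It is nonempty if $K$ is bounded. It equals $\mathrm{VIP}(A,K)$ if $A$ is hemicontinuous.*

*Proof.* The first assertion follows from the definitions. If $K$ is bounded, the sets $G(w)=\{x\in K:\langle A(w),w-x\rangle\ge0\}$ are weakly compact. If $x$ is a convex combination of $w_1,\dots,w_m\in K$, then $\langle A(x),w_j-x\rangle\ge0$ for some $j$, so $x\in G(w_j)$. Fan's KKM lemma gives $\bigcap_wG(w)\neq\emptyset$. For the last assertion, test $x\in S_K$ at $x+t(w-x)$ and let $t\downarrow0$. $\square$

**Lemma 2.3** ([20]). *If $B:\mathbb H\to\mathbb H$ is $\beta$-strongly monotone and $L$-Lipschitz, and $0<\mu<2\beta/L^2$, then $\mathrm{Id}-\mu B$ is Lipschitz with constant*
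$$q=\sqrt{1-\mu(2\beta-\mu L^2)}<1.$$

**Lemma 2.4** (Vittone [19, Theorem 1.1]). *Let $\phi:\mathbb R^d\times\mathbb R\to\mathbb R^d$. For $\omega=(y,s)$ and $\omega'=(y',s')$, put*
$$\rho(\omega,\omega')=\max\big\{\|y'-y\|,\ |s'-s-\langle\phi(\omega),y'-y\rangle|^{1/2}\big\}.$$
*Suppose that $\|\phi(\omega')-\phi(\omega)\|\le c\,\rho(\omega,\omega')$ for some $c$ and all $\omega,\omega'$. Then for Lebesgue almost every $\omega$ there is a matrix $G$ such that*
$$\phi(\omega')=\phi(\omega)+G(y'-y)+o(\rho(\omega,\omega'))\quad\text{as }\omega'\to\omega.$$

This is the Rademacher theorem for intrinsic Lipschitz graphs of codimension $d$ in the $d$-th Heisenberg group, written in coordinates. Indeed, use the product
$$(u,y,s)(u',y',s')=\big(u+u',\,y+y',\,s+s'+\tfrac12\langle u,y'\rangle-\tfrac12\langle u',y\rangle\big)$$
and the graph map $\Phi(\omega)=(0,y,s)(\phi(\omega),0,0)$. Then
$$\Phi(\omega)^{-1}\Phi(\omega')=\big(0,\,y'-y,\,s'-s-\langle\phi(\omega),y'-y\rangle\big)\,\big(\phi(\omega')-\phi(\omega),0,0\big).$$
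So the hypothesis is intrinsic Lipschitz continuity, and the conclusion is intrinsic differentiability.

## 3. MAIN RESULTS

We begin with a single pseudomonotone mapping $A:C\to\mathbb H$. No continuity is assumed unless stated. For $x\in C$ and $y\in\mathbb H$, define

$$\begin{aligned}
W(x)&=\{w\in C:\langle A(w),x-w\rangle>0\},\\
S&=\{x\in C:W(x)=\emptyset\},\\
\mathcal N(x)&=\{p\in\mathbb H:\langle p,w-x\rangle\le0,\ \forall w\in W(x)\cup S\},\\
\Gamma(y)&=\{x\in C:y-x\in\mathcal N(x)\}.
\end{aligned}$$

The set $S$ is the closed convex set $S_C$ of Lemma 2.2. It may be empty.

**Lemma 3.1.** *Let $x,x'\in C$.*

- *(a) If $w\in W(x)$, then $\langle A(x),x-w\rangle>0$, and $x+t(w-x)\in W(x)$ for all $t\in(0,1]$.*
- *(b) $\mathcal N(x)$ is a convex cone containing $A(x)$ and $N_C(x)$.*
- *(c) If $x\notin S$ and $\langle p,w-x\rangle\le0$ for all $w\in W(x)$, then $p\in\mathcal N(x)$.*
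- *(d) If $p\in\mathcal N(x)$ and $p'\in\mathcal N(x')$, then $\min\{\langle p,x'-x\rangle,\langle p',x-x'\rangle\}\le0$.*

*Proof.* If $w\in W(x)$, then (2.1) gives $\langle A(u),x-w\rangle>0$ for every $u$ in the segment $[x,w]$. This proves (a). Part (b) follows from (a) and the definition of $S$.

For the other two parts, suppose that $\langle p,w-x\rangle\le0$ on $W(x)$, that $\langle p',w-x'\rangle\le0$ on $W(x')$, and that
$$\langle p,x'-x\rangle>0,\qquad\langle p',x-x'\rangle>0.$$
We claim that $x,x'\in S$.

Let $m$ lie in the open segment $(x,x')$. Every $u\in C$ close enough to $m$ satisfies $\langle p,u-x\rangle>0$ and $\langle p',u-x'\rangle>0$, so $u\notin W(x)\cup W(x')$. Hence $\langle A(u),x-u\rangle\le0$ and $\langle A(u),x'-u\rangle\le0$. A convex combination of these inequalities shows that $u\notin W(m)$. By (a), a nonempty $W(m)$ would contain points arbitrarily close to $m$. Therefore $m\in S$, and the claim follows because $S$ is closed.

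If (d) failed, the claim would give $x'\in S$. Together with $\langle p,x'-x\rangle>0$, this contradicts $p\in\mathcal N(x)$.

If (c) failed, there would be $x'\in S$ with $\langle p,x'-x\rangle>0$. Since $W(x')=\emptyset$, the claim applies with $p'=x-x'$ and gives $x\in S$, a contradiction. $\square$

**Lemma 3.2.** *Let $y\in\mathbb H$.*

*(a) For each finite $r$ with $d(y,C)\le r\le d(y,S)$, the set $\Gamma(y)$ has exactly one point at distance $r$ from $y$. It has no other points. Moreover,*
$$\|x-x'\|^2\le\big|\,\|y-x\|^2-\|y-x'\|^2\big|,\quad\forall x,x'\in\Gamma(y).\tag{3.1}$$

*(b) If $A$ is hemicontinuous, then $S=\mathrm{VIP}(A,C)$, and $\Gamma(y)$ consists of the solutions of (1.2) for all $\lambda\ge0$, together with $P_S(y)$ when $S\ne\emptyset$.*

*Proof.* (a) Let $x,x'\in\Gamma(y)$. By Lemma 3.1(d), we may assume that $\langle y-x,x'-x\rangle\le0$. Then $\|y-x'\|^2\ge\|y-x\|^2+\|x-x'\|^2$. This proves (3.1) and uniqueness. The same computation with $x'\in S$ gives $\|y-x\|\le d(y,S)$. If $S\neq\emptyset$, then $P_S(y)\in\Gamma(y)$ by definition.

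Now let $d(y,C)\le r<d(y,S)$, and put $K=\{w\in C:\|w-y\|\le r\}$. Lemma 2.2 provides $x\in K$ with $W(x)\cap K=\emptyset$. Since $r<d(y,S)$, we have $x\notin S$, so $W(x)\neq\emptyset$. For each $w\in W(x)$, Lemma 3.1(a) gives
$$\|x+t(w-x)-y\|>r\ge\|x-y\|,\quad\forall t\in(0,1].$$
Letting $t\downarrow0$, we obtain $\|x-y\|=r$ and $\langle y-x,w-x\rangle\le0$. By Lemma 3.1(c), $x\in\Gamma(y)$.

(b) The equality $S=\mathrm{VIP}(A,C)$ is in Lemma 2.2. Problem (1.2) says that $y-x\in\lambda A(x)+N_C(x)$, so its solutions lie in $\Gamma(y)$ by Lemma 3.1(b).

Conversely, let $x\in\Gamma(y)$. If $x\in S$, then $x=P_S(y)$. If $x=P_C(y)$, then $x$ solves (1.2) with $\lambda=0$. Otherwise define $K$ as above with $r=\|y-x\|>d(y,C)$. Every $w\in K\setminus\{x\}$ satisfies $\langle y-x,w-x\rangle>0$, so $w\notin W(x)$. By Lemma 2.2, $x\in\mathrm{VIP}(A,K)$. Since $C$ meets the interior of the ball, the sum rule for normal cones [2] gives
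$$-A(x)\in N_C(x)+\theta(x-y)\quad\text{for some }\theta\ge0.$$
Here $\theta>0$ because $x\notin S$. Thus $x$ solves (1.2) with $\lambda=1/\theta$. $\square$

For $(y,s)\in\mathbb H\times\mathbb R$, we define the *resolvent* $J(y,s)$ as the point $x\in\Gamma(y)$ for which $\|y-x\|^2$ is nearest to $s$. It equals $P_C(y)$ for $s\le d(y,C)^2$ and $P_S(y)$ for $s\ge d(y,S)^2$. Between these values, $\|y-x\|^2=s$. In particular, for $x=J(y,s)$,

$$x\notin S\ \Longrightarrow\ \|y-x\|^2\ge s,\qquad x\ne P_C(y)\ \Longrightarrow\ \|y-x\|^2\le s.\tag{3.2}$$

We also have

$$J(x+p,\|p\|^2)=x,\quad\forall x\in C,\ p\in\mathcal N(x).\tag{3.3}$$

The next result is the counterpart of Minty's theorem.

**Theorem 3.3.** *Let $A:C\to\mathbb H$ be pseudomonotone.*

*(a) Inequality (1.3) holds for all $(y,s),(y',s')\in\mathbb H\times\mathbb R$. In particular, $J$ is norm continuous, and*
$$s'=s+2\langle y-J(y,s),y'-y\rangle\ \Longrightarrow\ \|J(y',s')-J(y,s)\|\le\|y'-y\|.\tag{3.4}$$

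*(b) For all $y,y'\in\mathbb H$ and $x\in\Gamma(y)$, there is $x'\in\Gamma(y')$ such that $\|x'-x\|^2\le\langle x'-x,y'-y\rangle$.*

*Proof.* Put $x=J(y,s)$, $x'=J(y',s')$, $p=y-x$, $p'=y'-x'$, and
$$a=\langle p,x'-x\rangle,\qquad b=\langle p',x-x'\rangle.$$
By Lemma 3.1(d), $\min\{a,b\}\le0$. Since $y'-y=(x'-x)+(p'-p)$, we have the identities

$$\|y'-y\|^2-\|x'-x\|^2=\|p'-p\|^2-2a-2b,\tag{3.5}$$

$$\|p'\|^2-\|p\|^2-2\langle p,y'-y\rangle=\|p'-p\|^2-2a.\tag{3.6}$$

(a) Assume first that $s'=s+2\langle p,y'-y\rangle$. Then (3.6) becomes

$$\|p'-p\|^2-2a=(\|p'\|^2-s')+(s-\|p\|^2).\tag{3.7}$$

CASE 1. $a\le0$ and $b\le0$. The right side of (3.5) is nonnegative.

CASE 2. $a>0$. Then $b\le0$. Moreover, $a>0$ forces $x'\notin S$ and $x\ne P_C(y)$. By (3.2), both terms on the right of (3.7) are nonnegative. Hence the right side of (3.5) is again nonnegative.

CASE 3. $b>0$. Then $a\le0$, $x\notin S$ and $x'\ne P_C(y')$. By (3.2), both terms on the right of (3.7) are nonpositive, so $\|p'-p\|^2\le2a\le0$. Thus $p'=p$ and $a=0$, which gives $b=-a=0$. This case cannot occur.

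This proves (3.4). For arbitrary $s'$, let $\hat s=s+2\langle p,y'-y\rangle$. The function $t\mapsto\|y'-J(y',t)\|^2$ is the projection of $\mathbb R$ onto an interval, so it is $1$-Lipschitz. Therefore (3.1) gives
$$\|J(y',s')-J(y',\hat s)\|\le|s'-\hat s|^{1/2}.$$
Now (1.3) follows from (3.4) and the triangle inequality.

(b) Fix $y,y',x$, take $s=\|y-x\|^2$, and regard $a,b$ as continuous functions of $s'\in\mathbb R$. The closed sets $\{a\le0\}$ and $\{b\le0\}$ cover $\mathbb R$. We show that both are nonempty.

For $s'\le0$ we have $x'=P_C(y')$, so $b\le0$. For $s'>\|y'-x\|^2$, either $x'\in S$, or (3.2) gives $\|y'-x'\|>\|y'-x\|$ and hence $b>0$. In both situations $a\le0$.

Since $\mathbb R$ is connected, the two sets meet. At a common point,
$$\langle x'-x,y'-y\rangle-\|x'-x\|^2=-a-b\ge0.\qquad\square$$

**Remark 3.4.** Property (3.4) cannot hold beyond quasimonotone mappings. Suppose that $\langle A(x),x'-x\rangle>0$ and $\langle A(x'),x-x'\rangle>0$. Choose $p=\lambda A(x)$ with $\lambda>0$ so small that $\|p\|^2<2a$. Then choose $p'=\lambda'A(x')$ with $\lambda'>0$ and $\|p'-p\|^2=2a$. The points $x,x'$ solve (1.2) for $y=x+p$ and $y'=x'+p'$. By (3.6), the squared distances $s=\|p\|^2$ and $s'=\|p'\|^2$ obey the rule in (3.4). Yet (3.5) gives $\|x'-x\|>\|y'-y\|$.

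Part (b) implies that $y\mapsto\Gamma(y)$ is nonexpansive for the Hausdorff distance. It has an analogue for relaxed one-sided Lipschitz inclusions in $\mathbb R^d$ [4]. Part (a) selects a suitable point of $\Gamma(y')$ explicitly, and this is what we use below.

We return to systems, under the following assumptions.

**Condition A**

- (A1) $B:\mathbb H\to\mathbb H$ is $\beta$-strongly monotone and $L$-Lipschitz.
- (A2) $A_i:C\to\mathbb H$ is pseudomonotone for each $i\in I$.

Let $S_i,\mathcal N_i,\Gamma_i,J_i$ be the objects associated with $A_i$. Fix $0<\mu<2\beta/L^2$ and positive weights $\alpha^i$ with sum $1$. The *penalized system* is

$$\text{find } v^1,\dots,v^N \text{ such that } v^i\in\Gamma_i(z-\mu B(z))\ \ \forall i\in I,\quad\text{where } z=\sum_{i\in I}\alpha^iv^i.\tag{3.8}$$

For hemicontinuous $A_i$, Lemma 3.2(b) shows that the $i$-th condition means that $v^i\in C$ and
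$$\langle\lambda^iA_i(v^i)+(v^i-z)+\mu B(z),\,w-v^i\rangle\ge0,\quad\forall w\in C,$$
for some $\lambda^i\in[0,\infty]$. Here $\lambda^i=\infty$ stands for $v^i=P_{S_i}(z-\mu B(z))$. Each lower level problem thus has its own copy of the variable, and the term $v^i-z$ penalizes disagreement.

**Algorithm 1** (Parallel splitting with compensated radii).

**Initialization:** Choose $x_0\in\mathbb H$ and $s_0^1,\dots,s_0^N\in\mathbb R$.

**Iterative steps:** For $n=0,1,\dots$, perform the following.

**Step 1:** Compute $v_n^i=J_i(x_n,s_n^i)$ for all $i\in I$ in parallel.

**Step 2:** Put $z_n=\sum_{i\in I}\alpha^iv_n^i$ and $x_{n+1}=z_n-\mu B(z_n)$.

**Step 3:** Put $s_{n+1}^i=s_n^i+2\langle x_n-v_n^i,\,x_{n+1}-x_n\rangle$ for all $i\in I$.

**Theorem 3.5.** *Assume Condition A, and let $q$ be as in Lemma 2.3.*

*(a) For every initialization, $x_n$ and $v_n^i$ converge strongly to points $\bar x$ and $\bar v^i$. The family $(\bar v^i)$ solves (3.8), and*
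$$\max\{\|x_n-\bar x\|,\|v_n^i-\bar v^i\|\}\le\frac{q^n}{1-q}\|x_1-x_0\|.$$

*(b) Suppose that $(u^i)$ solves (3.8) with $B$ replaced by any mapping $\widetilde B$, and put $\tilde z=\sum_i\alpha^iu^i$. Start from $x_0=\tilde z-\mu\widetilde B(\tilde z)$ and $s_0^i=\|x_0-u^i\|^2$. Then*
$$\|\bar v^i-u^i\|\le\frac{\mu}{1-q}\|B(\tilde z)-\widetilde B(\tilde z)\|.$$
*In particular, every solution of (3.8) is a limit of the algorithm.*

*(c) Put $\bar z=\sum_i\alpha^i\bar v^i$. Every $w\in\Omega$ satisfies*
$$\sum_{i\in I}\alpha^i\|\bar v^i-\bar z\|^2\le\mu\langle B(\bar z),w-\bar z\rangle\le\frac{\mu\|B(w)\|^2}{4\beta}.$$

*Proof.* (a) Step 3 and (3.4) give $\|v_{n+1}^i-v_n^i\|\le\|x_{n+1}-x_n\|$. By Lemma 2.3,
$$\|x_{n+2}-x_{n+1}\|\le q\|z_{n+1}-z_n\|\le q\|x_{n+1}-x_n\|.$$
This proves the convergence and the estimate. The increments in Step 3 are then summable, so $s_n^i\to\bar s^i\in\mathbb R$. By continuity, $\bar v^i=J_i(\bar x,\bar s^i)\in\Gamma_i(\bar x)$ and $\bar x=\bar z-\mu B(\bar z)$.

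(b) By (3.3), $v_0^i=u^i$. Hence $x_1-x_0=\mu(\widetilde B(\tilde z)-B(\tilde z))$, and we apply (a) with $n=0$.

(c) We have $w\in S_i$ and $\bar x-\bar v^i\in\mathcal N_i(\bar v^i)$ for all $i$. Therefore
$$0\ge\sum_i\alpha^i\langle\bar x-\bar v^i,w-\bar v^i\rangle=-\mu\langle B(\bar z),w-\bar z\rangle+\sum_i\alpha^i\|\bar v^i-\bar z\|^2.$$
The second inequality follows from $\langle B(\bar z),w-\bar z\rangle\le\|B(w)\|\|w-\bar z\|-\beta\|w-\bar z\|^2$. $\square$

**Remark 3.6.** Theorem 3.5 concerns (3.8), not (1.1) itself, and the multipliers reached depend on the initialization. Sums with prescribed multipliers retain no trace of pseudomonotonicity. Indeed, any $F:\mathbb R^d\to\mathbb R^d$ is the sum of the $d+1$ mappings
$$(F_j+g)e_j\quad(1\le j\le d),\qquad -g\,(e_1+\dots+e_d),$$
where $g=1+\|F\|$ and $e_1,\dots,e_d$ is the standard basis. Each is a positive function times a fixed vector, as in the example of [9], and so is pseudomonotone.

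We now prove the counterpart of Mignot's theorem.

**Theorem 3.7.** *Let $C\subset\mathbb R^d$ be nonempty, closed and convex, and let $A:C\to\mathbb R^d$ be pseudomonotone. For almost every $x\in C$ with $A(x)\ne0$, the direction $\nu=A/\|A\|$ is defined near $x$, and (1.4) holds with a matrix $M$ such that*
$$M\nu(x)=M^T\nu(x)=0,\qquad\langle Mh,h\rangle\ge0,\quad\forall h\in\mathbb R^d.$$

*Proof.* By pseudomonotonicity, every zero of $A$ lies in $S$. By the definition of $S$, the mapping $A$ vanishes on $\operatorname{int}S$. Boundaries of convex sets are null, so it suffices to consider the open set $U=(\operatorname{int}C)\setminus S$. Below, $|X|$ is the outer Lebesgue measure of a set $X$, and $c$ denotes constants depending only on $d$.

STEP 1. *Differentiability of the resolvent.* For $\omega=(y,s)$, write $x=J(\omega)$ and $p=y-x$, and similarly for primed points. Let $\rho$ be as in Lemma 2.4 with $\phi(\omega)=2p$. By (1.3),

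$$\|x'-x\|\le2\rho(\omega,\omega'),\qquad\|p'-p\|\le3\rho(\omega,\omega').\tag{3.9}$$

So Lemma 2.4 applies. For almost every $\omega$ there is a matrix $R$ such that

$$J(\omega')=J(\omega)+R(y'-y)+o(\rho(\omega,\omega')).\tag{3.10}$$

STEP 2. *A covering property.* Let $Q(\omega,t)=\{\omega':\rho(\omega,\omega')\le t\}$. This is a sheared cylinder of measure $c\,t^{d+2}$. We claim that

$$Q(\omega,t)\cap Q(\omega',t')\neq\emptyset,\quad t'\le2t\quad\Longrightarrow\quad\omega'\in Q(\omega,7t).\tag{3.11}$$

Let $\omega''$ be a common point. Then $\|y'-y\|\le3t$, and (3.9) gives $\|p-p'\|\le9t$. Moreover,
$$\begin{aligned}s'-s-2\langle p,y'-y\rangle={}&\big[s''-s-2\langle p,y''-y\rangle\big]-\big[s''-s'-2\langle p',y''-y'\rangle\big]\\&+2\langle p-p',y''-y'\rangle.\end{aligned}$$
The right side has modulus at most $(1+4+36)t^2<49t^2$. This proves (3.11).

STEP 3. *Removal of exceptional points.* For $x\in U$ and $r\in[1,2]$, put
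$$\omega(x,r)=(x+r\nu(x),\,r^2),$$
and let $E$ be the set of these points. Define $\Theta(y,s)=(J(y,s),s)$. By Lemma 3.1(b) and (3.3), $\Theta(\omega(x,r))=(x,r^2)$.

Let $F_1\subset E$ be the null set on which no expansion (3.10) exists. Let $F_2\subset E$ be the set on which it exists with $\operatorname{rank}R\le d-2$. We show that $\Theta(F_1\cup F_2)$ is null.

Take $\omega=\omega(x,r)$, $t\le1$ and $\omega'\in E\cap Q(\omega,t)$. Since $s=\|p\|^2$ and $s'=\|p'\|^2$, relations (3.6) and (3.9) give $|\langle p,x'-x\rangle|\le5t^2$. Hence
$$\|x'-x\|\le2t,\qquad|\langle\nu(x),x'-x\rangle|\le5t^2,\qquad|s'-s|\le5t.$$
It follows that

$$|\Theta(E\cap Q(\omega,t))|\le\kappa\,t^{d+2}\tag{3.12}$$

with $\kappa=c$.

Suppose now that $\omega\in F_2$, and let $\varepsilon>0$. For small $t$, (3.10) places the projection of $x'-x$ onto $\nu(x)^\perp$ within $\varepsilon t$ of a fixed proper subspace of $\nu(x)^\perp$. Thus (3.12) holds with $\kappa=c\varepsilon$ for all small $t$.

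Let $F\subset E$ be a set at each point of which (3.12) holds for small $t$, with a common $\kappa$. Let $O\supset F$ be open. For each $\omega\in F$, choose $t_\omega\le1/7$ so that $Q(\omega,t_\omega)\subset O$ and (3.12) holds for $t=7t_\omega$. Vitali's selection procedure gives disjoint sets $Q(\omega_k,t_k)$ in this family such that every member meets a selected one of at least half its radius. There are countably many of them, since they have nonempty interiors. By (3.11), the sets $Q(\omega_k,7t_k)$ cover $F$. Therefore
$$|\Theta(F)|\le\kappa\sum_k(7t_k)^{d+2}\le c\,\kappa\,|O|.$$

For $F=F_1$, the measure $|O|$ can be made arbitrarily small. For a bounded part of $F_2$, we fix a bounded $O$ and let $\varepsilon\to0$. Thus $\Theta(F_1\cup F_2)$ is null. By Fubini's theorem, for almost every $x\in U$ there is $r\in[1,2]$ such that (3.10) holds at $\omega=\omega(x,r)$ with $\operatorname{rank}R\ge d-1$. Fix such $x$ and $r$, and write $\nu_0=\nu(x)$ and $p=r\nu_0$.

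STEP 4. *Continuity of $\nu$ at $x$.* Let $\bar p\in\mathcal N(x)$ and $t>0$, and put $\omega_t=(x+p+t\bar p,\|p+t\bar p\|^2)$. Then $J(\omega_t)=x$ by (3.3), and $\rho(\omega,\omega_t)=t\|\bar p\|$. So (3.10) gives $R\bar p=0$. In view of the rank of $R$,
$$\mathcal N(x)\subset\ker R=\mathbb R\nu_0.$$
Since $W(x)\ne\emptyset$, Lemma 3.1(a) shows that $-\nu_0\notin\mathcal N(x)$. Hence $\nu_0$ is the only unit vector in $\mathcal N(x)$.

Each $w\in W(x)$ belongs to $W(x')$ for $x'$ near $x$, and then $\langle\nu(x'),w-x'\rangle<0$. By Lemma 3.1(c), every cluster value of $\nu(x')$ as $x'\to x$ lies in $\mathcal N(x)$. Thus $\nu(x')\to\nu_0$.

STEP 5. *The expansion.* Let $\Pi$ be the orthogonal projection onto $\nu_0^\perp$. Since $\ker R=\mathbb R\nu_0$, there is a linear map $T:\mathbb R^d\to\nu_0^\perp$ with $TR=\Pi$. For small $h$, put
$$k=\nu(x+h)-\nu_0,\qquad[h]=\|h\|+|\langle\nu_0,h\rangle|^{1/2},\qquad\omega'=\omega(x+h,r).$$
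By Step 4, $k\to0$ as $h\to0$. We have $y'-y=h+rk$, $s'=s$ and $\langle\nu_0,k\rangle=-\|k\|^2/2$. Consequently $\rho(\omega,\omega')=O([h]+\|k\|)$, and (3.10) reads
$$h=R(h+rk)+o([h]+\|k\|).$$
Apply $T$, and use $k-\Pi k=O(\|k\|^2)$ and $h-\Pi h=O([h]^2)$. This gives
$$k=Mh+o([h]+\|k\|),\qquad M=r^{-1}(T-\Pi)\Pi.$$
Hence $\|k\|=O([h])$, and (1.4) follows.

By construction, $M=\Pi M\Pi$. If $e\perp\nu_0$ and $t>0$ is small, pseudomonotonicity gives $\langle\nu(x+te)-\nu_0,e\rangle\ge0$. Dividing by $t$ and letting $t\downarrow0$, we obtain $\langle Me,e\rangle\ge0$. $\square$

Kihlstrom, Mas-Colell and Sonnenschein [14] related the weak axiom of revealed preference to the Slutsky matrix of a differentiable demand function. Theorem 3.7 shows that the axiom and the budget identity already make this matrix exist almost everywhere.

**Corollary 3.8.** *Let $f:(0,\infty)^m\times(0,\infty)\to\mathbb R^m$ satisfy $\langle\pi,f(\pi,w)\rangle=w$ and*
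$$\langle\pi',f(\pi,w)\rangle\le w'\ \Longrightarrow\ \langle\pi,f(\pi',w')\rangle\ge w$$
*for all $(\pi,w)$ and $(\pi',w')$. Then for almost every $(\pi,w)$ there is a matrix $\Sigma$, with $\langle\Sigma h,h\rangle\le0$ for all $h$, such that*
$$f\big(\pi+h,\ w+\langle f(\pi,w),h\rangle\big)=f(\pi,w)+\Sigma h+o(\|h\|).$$

*Proof.* The hypotheses say that $A=(-f,1)$ is pseudomonotone. Apply Theorem 3.7 on countably many closed balls whose interiors cover the domain. The increment $(h,\langle f,h\rangle)$ is orthogonal to $A(\pi,w)$, and $f$ is a smooth function of $\nu$. This gives the expansion. If $f'$ denotes its left side, pseudomonotonicity gives $\langle f'-f(\pi,w),h\rangle\le0$, which yields the sign of $\Sigma$. $\square$

## 4. A NUMERICAL EXAMPLE AND A SHARPNESS EXAMPLE

**Example 4.1.** Identify $C=\mathbb H=\mathbb R^2$ with $\mathbb C$, and let $A(x)=\mathrm ix$. Then $S=\{0\}$, and $\Gamma(y)$ consists of $0$ and the points $y/(1+\mathrm i\lambda)$ with $\lambda\ge0$. Hence
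$$\|J(y,s)\|=\sqrt{\max\{\|y\|^2-s,\,0\}},\qquad s\ge0.$$
So the exponent in (1.3) is sharp, and $J(\cdot,s)$ is not Lipschitz for fixed $s>0$.

Take $N=1$, $B(x)=(1+\mathrm i/2)x-5/4$ and $\mu=1$, so that $q=1/2$. Starting from $x_0=5/4$ and $s_0=1$, we find
$$v_0=\tfrac9{20}-\tfrac35\mathrm i,\qquad x_1=\tfrac{19}{20}-\tfrac9{40}\mathrm i,\qquad\|x_1\|^2=\tfrac{61}{64}<1.$$
If Step 3 is omitted, then $v_1=0$ and $x_2=x_0$, so the iteration cycles forever. With Step 3 it converges. Table 1 shows the first iterates.

| $n$ | $x_n$ | $s_n$ | $\lVert x_{n+1}-x_n\rVert$ |
|---|---|---|---|
| 0 | $1.250$ | 1.000 | 0.375 |
| 1 | $0.950-0.225\,\mathrm i$ | 0.250 | 0.076 |
| 2 | $0.958-0.301\,\mathrm i$ | 0.201 | 0.030 |
| 3 | $0.938-0.323\,\mathrm i$ | 0.174 | 0.001 |

TABLE 1. Iterates of Algorithm 1, rounded to three decimals.

**Example 4.2.** For $u,\tau\in\mathbb R$, put
$$F(u,\tau)=\frac{u^2}2+\tau+\sum_{k=1}^\infty\frac{4^{-k}}{4k^2}\sin(2^ku+4^k\tau).$$
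Then $1/2\le F_\tau\le3/2$ and $F_{uu}\ge1/2$. The epigraphs $K_\tau$ of $F(\cdot,\tau)$ are therefore strictly convex and decrease with $\tau$. Each $x=(u,t)\in\mathbb R^2$ lies on the boundary of exactly one of them, with parameter $\tau(x)$. Define the continuous field of outer normals
$$A(x)=\big(F_u(u,\tau(x)),\,-1\big).$$
If $x'\ne x$ and $\langle A(x),x'-x\rangle\ge0$, then $x'\notin K_{\tau(x)}$. Hence $\tau(x')<\tau(x)$ and $x\in K_{\tau(x')}$, so $\langle A(x'),x'-x\rangle\ge0$. Thus $A$ is pseudomonotone.

Fix $u$ and $\tau_0$, and consider the bounded function
$$g(\tau)=F_u(u,\tau)=u+\sum_{k=1}^\infty\frac{2^{-k}}{4k^2}\cos(2^ku+4^k\tau).$$
Suppose that $|g(\tau)-g(\tau_0)|=O(|\tau-\tau_0|^\theta)$ with $\theta>0$. We use the standard argument for lacunary series. Choose a Schwartz function $\psi$ such that $\xi\mapsto\int\psi(t)e^{\mathrm i\xi t}\,dt$ is supported in $(1/2,2)$ and equals $1$ at $\xi=1$. Then
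$$\frac{2^{-k}}{8k^2}=\Big|\int\big(g(\tau_0+4^{-k}t)-g(\tau_0)\big)\psi(t)\,dt\Big|=O(4^{-k\theta}),$$
which forces $\theta\le1/2$.

The map $t\mapsto\tau(u,t)$ is bi-Lipschitz, and $F_u$ is a smooth function of $\nu$. Hence $\nu$ satisfies no pointwise Hölder condition of order greater than $1/2$ at any point. In particular, (1.4) with a larger exponent fails everywhere, and $\nu$ is nowhere differentiable. By Mignot's theorem, $A$ is not a positive multiple of a monotone mapping on any nonempty open set. So Theorem 3.7 cannot be obtained from the monotone case by rescaling.

## CONCLUSION

The resolvent of a pseudomonotone mapping becomes single-valued when it is parametrized by distance, and nonexpansive when the squared distance is compensated. This gives a linearly convergent parallel splitting method for the penalized system (3.8) under Condition A. In finite dimensions it also gives a first order expansion of the direction of any pseudomonotone mapping, valid almost everywhere off its zero set and with a sharp exponent.

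We have not studied inexact evaluation of the resolvent. We also do not know whether symmetry of the matrix $R$ in (3.10) almost everywhere forces $A$ to be a normal field of a quasiconvex function.

## REFERENCES

[1] D. Aussel and A. Eberhard, *Maximal quasimonotonicity and dense single-directional properties of quasimonotone operators*, Math. Program. **139** (2013), 27–44.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] H. H. Bauschke, W. M. Moursi and X. Wang, *Generalized monotone operators and their averaged resolvents*, Math. Program. **189** (2021), 55–74.

[4] W.-J. Beyn and J. Rieger, *The implicit Euler scheme for one-sided Lipschitz differential inclusions*, Discrete Contin. Dyn. Syst. Ser. B **14** (2010), 409–428.

[5] J. M. M. Brito, F. Lara and J. Yuan, *Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm*, arXiv:2611.23997 (2026).

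[6] O. Bueno and J. Cotrina, *The pseudomonotone polar for multivalued operators*, arXiv:1611.02327 (2016).

[7] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, *Acceleration with a ball optimization oracle*, Adv. Neural Inf. Process. Syst. **33** (2020).

[8] J.-P. Crouzeix and J. A. Ferland, *Criteria for differentiable generalized monotone maps*, Math. Program. **75** (1996), 399–406.

[9] B. V. Dinh, Y. I. Suleiman and B. Ali, *A parallel extragradient subgradient algorithm for finding a solution of bilevel system of pseudomonotone variational inequalities*, revised July 2020.

[10] K. Fan, *A generalization of Tychonoff's fixed point theorem*, Math. Ann. **142** (1961), 305–310.

[11] K. Gruntkowska, H. Li, A. Rane and P. Richtárik, *The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications*, arXiv:2502.02002 (2025).

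[12] N. Hadjisavvas, *Continuity and maximality properties of pseudomonotone operators*, J. Convex Anal. **10** (2003), 465–475.

[13] S. Karamardian, *Complementarity problems over cones with monotone and pseudomonotone maps*, J. Optim. Theory Appl. **18** (1976), 445–454.

[14] R. Kihlstrom, A. Mas-Colell and H. Sonnenschein, *The demand theory of the weak axiom of revealed preference*, Econometrica **44** (1976), 971–978.

[15] D. T. Luc and S. Schaible, *Generalized monotone nonsmooth maps*, J. Convex Anal. **3** (1996), 195–205.

[16] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal. **22** (1976), 130–185.

[17] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

[18] N. N. Tam, J. C. Yao and N. D. Yen, *Solution methods for pseudomonotone variational inequalities*, J. Optim. Theory Appl. **138** (2008), 253–273.

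[19] D. Vittone, *Lipschitz graphs and currents in Heisenberg groups*, Forum Math. Sigma **10** (2022), e6.

[20] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, 2001, 473–504.
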